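# Instance-Optimal Learning in Zero-Sum Games with Bandit Feedback: Finite-Time Regret against Any Opponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner plays an unknown zero-sum game against an arbitrary opponent, observing the opponent's action and one noisy payoff per round. In each fixed game, its shortfall from the value can be kept polylogarithmic in the horizon $T$. However, the known constants are either unspecified or restricted to special games, so they do not tell which games are hard at a given horizon.

We give one algorithm that is locally minimax optimal at every bilinear game and every horizon, up to a factor $O(d^2\log^2T)$, where $d$ is the number of payoff parameters. This holds for both Nash-value regret and pure-strategy maximin regret. We bound the optimal regret by an explicit coefficient that measures the failure of Jensen's inequality for the value function. For Nash-value regret, we prove a converse that allows a small known bonus in the payoffs.

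Consequently, every game with a unique equilibrium, pure or mixed, admits Nash-value regret $O\big(d^2(1/\Delta^{\rm r}+1/\Delta^{\rm c})\log^2T\big)$, where $\Delta^{\rm r}$ and $\Delta^{\rm c}$ are the gaps of the two players. Observing the opponent thus turns the known product of inverse gaps into a sum.

**Keywords:** Zero-Sum Games; Bandit Feedback; Nash-Value Regret; Instance Optimality; Local Minimax Regret

## 1 Introduction

A player who knows a zero-sum game can secure its value against every opponent. A player who must learn the payoffs falls short, and the accumulated shortfall is its *Nash-value regret*. When the opponent's actions are observed, optimism keeps this regret of order $\sqrt T$ up to logarithms (O'Donoghue et al., 2021).

Several recent results improve on this rate in a fixed game. Maiti et al. (2025) obtained polylogarithmic regret in $2\times2$ games. Ito et al. (2026) obtained logarithmic regret relative to the pure-strategy maximin value. They also showed that a learner who cannot see the opponent's actions must pay the product of two inverse gaps. For a learner who can, they gave a second bound, incomparable with the first. They asked for the instance-optimal bounds, for the quantity that governs a bilinear game, and for an extension to Nash-value regret.

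Zhang (2026) then proved Nash-value regret $C(A)\log^2T$ in every matrix game $A$. The constant is not quantified, and it absorbs all horizons below a game-dependent threshold. The basic question remains: **How much regret does a given game force within $T$ rounds, and can one algorithm match this amount in all games?**

We answer this question in the local minimax sense, up to dimension and logarithmic factors. We compare our regret at $A$ with the regret that every algorithm must suffer on some game that it cannot tell apart from $A$ and whose value is not noticeably higher.

**Contributions and Organization.** Our results cover bilinear games with finite action sets, and they depend on the dimension $d$ rather than the numbers of actions.

- Section 2 defines the local minimax regret $R_T(A)$.
- Section 3 presents Local-UCB, whose regret is $O(d^2R_T(A)\log^2T)$ in every game.
- Section 4 introduces the *Jensen coefficient* $\Lambda_T(A)$, which depends only on the value function and $T$. An explicit version of Local-UCB has regret $O(d^2\Lambda_T(A)\log^2T)$. Conversely, Nash-value regret $\Omega(\Lambda_T(A)/(d\log^2T))$ is unavoidable near $A$ once a small known bonus is allowed.
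- Section 5 proves $\Lambda_T(A)=O(1/\Delta^{\rm r}+1/\Delta^{\rm c})$ whenever the equilibrium is unique. To our knowledge, this gives the first explicit gap-dependent bound under bandit feedback for mixed equilibria beyond $2\times2$ games. The dependence on both gaps is tight.

These guarantees are statistical. We do not claim polynomial running time.

### 1.1 Related Work

**Instance-Optimal Learning.** Asymptotically optimal bandit bounds go back to Lai and Robbins (1985); see Lattimore and Szepesvári (2017) for linear bandits and Wagenmaker and Foster (2023) for a non-asymptotic theory in stochastic environments. Our benchmark follows the finite-sample local minimax approach in statistics (Cai and Low, 2015). The Jensen coefficient trades regret against squared error, as does the decision-estimation coefficient of Foster et al. (2021). Two features of games need separate treatment: the opponent decides what can be observed, and regret can be negative.

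**Learning in Games.** Ito et al. (2025) obtained a sum of inverse gaps in self-play. Against an arbitrary opponent, the idea of correcting an estimated equilibrium by reacting to observed actions is due to Maiti et al. (2025) and was developed by Zhang (2026). We also use the observation of Ito et al. (2026) that a linear surplus absorbs a square-root cost.

The concave envelope of the value function comes from repeated games with incomplete information (Aumann and Maschler, 1995). Our local policy is a regularized relative of the uninformed player's approachability strategy in that theory. Its preference for models of high value resembles reward-biased estimation (Kumar and Becker, 1982).

## 2 Preliminary

**Notations.** A *table* is a function $G:\mathcal X\times\mathcal Y\to\mathbb R$. Squares and inequalities of tables are entrywise. We write $G(p,q)=\sum_{x,y}p_xq_yG(x,y)$, also for signed vectors, so $w^2(p,q)$ is an average of the table $w^2$. The Nash value $\operatorname{val}(G)=\max_p\min_qG(p,q)$ is monotone in $G$ and commutes with adding constants. Throughout, $T\ge2$, and $O(\cdot)$ and $\Omega(\cdot)$ hide universal constants only.

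**Problem Statement.** The action sets $\mathcal X\subset\mathbb R^{d_x}$ and $\mathcal Y\subset\mathbb R^{d_y}$ are finite subsets of the Euclidean unit balls. Let $d=d_xd_y$. We identify a matrix $A$ with a vector in $\mathbb R^d$ and with the table
$$A(x,y)=\langle x,Ay\rangle=\langle A,\phi(x,y)\rangle,\qquad \phi(x,y)=\operatorname{vec}(xy^\top).$$
The class of games is $\mathcal A=\{A:\ |A(x,y)|\le1\text{ for all }x,y,\ \|A\|_F\le\sqrt d\}$. For standard basis actions, this is the class of all normal-form games with entries in $[-1,1]$.

In round $t$, the learner draws $x_t$ from a mixed strategy determined by the history. The adversary chooses $y_t$ knowing the game, the history and this strategy, but not $x_t$. The learner then observes $y_t$ and a reward $r_t$ with mean $A(x_t,y_t)$.

The noise law is known: $r_t$ is either Gaussian with variance one or $\{\pm1\}$-valued. Our upper bounds also cover arbitrary rewards in $[-1,1]$ with the right conditional mean, since these can be rounded to $\pm1$ without bias.

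**Goal.** The benchmark $f$ is either $\operatorname{val}(A)$ or $\max_x\min_yA(x,y)$. In both cases $f\le\operatorname{val}$. We let the adversary end play at a stopping time $\tau\le T$, and the regret is
$$\mathbb E\sum_{t\le\tau}\big(f(A)-A(x_t,y_t)\big).$$
For $\tau=T$, the two benchmarks give Nash-value regret and pure-strategy maximin regret (PSMR). Results apply to both unless stated otherwise.

**Local Minimax Regret.** Call $R\ge1$ *unavoidable at $A$* if for every algorithm there are a game $B\in\mathcal A$, an adversary and a stopping time $\tau\le T$ such that, when $B$ is played,

- **(a)** $\sum_{t\le\tau}(B-A)^2(x_t,y_t)\le5$ almost surely;
- **(b)** $f(B)\le f(A)+1/R$;
- **(c)** the regret in $B$ is at least $R$.

Let $R_T(A)$ be the supremum of the unavoidable $R$, or $1$ if there are none.

The algorithm in this definition may be designed for $A$. Under Gaussian noise, (a) bounds the KL divergence between the histories in $B$ and in $A$ by $5/2$. Condition (b) excludes hard subgames that the opponent could impose only by conceding more than they are worth. For Nash-value regret, early stopping gives the adversary no extra power, since it can instead switch to an equilibrium strategy.

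## 3 Instance-Optimal Learning in Bilinear Games

Our algorithm reduces learning to a sequence of *local problems*. A local problem is given by a set $\mathcal C\subseteq\mathcal A$ and a table $w$ with entries in $[0,2]$. The adversary selects a game in $\mathcal C$, and play proceeds as above. It ends when the adversary stops, after $T$ rounds, or as soon as $\sum_tw^2(x_t,y_t)\ge1$. In particular, $\sum_{t\le\tau}w^2(x_t,y_t)\le5$. Let $M(\mathcal C,w)\ge0$ be the minimax regret of this problem.

Solving the local problem for the current confidence set is not enough. By withholding actions, the opponent can keep very hard games in that set even when the true game is easy. Those games then have a higher value than the true one. Local-UCB therefore plays optimistically first, for long enough that the resulting surplus pays for the local policy.

Let $\phi_t=\phi(x_t,y_t)$, and set
$$\beta=2\sqrt d+2\sqrt{2\log T+d\log(1+T/d)},\qquad H=2\beta^2+1.$$

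**Algorithm 1 (Local-UCB).** Repeat the following epoch.

1. From all past rounds, compute $V=I+\sum_t\phi_t\phi_t^\top$ and $\hat A=V^{-1}\sum_tr_t\phi_t$.
2. Define
$$\mathcal C=\{B\in\mathcal A:\|B-\hat A\|_V\le\beta/2\},\qquad w=\min\{2,\beta\|\phi\|_{V^{-1}}\},$$
and let $U(x,y)=\max_{B\in\mathcal C}B(x,y)$.
3. Choose a policy $\Pi$ for the local problem $(\mathcal C,w)$, and a bound $M\ge1$ on its worst-case regret.
4. For the first $\lceil HM^2\rceil$ rounds, play a maximin mixed strategy of $U$.
5. Afterwards run $\Pi$, restarting it whenever its local problem ends.
6. In either stage, end the epoch as soon as $\sum_t\|\phi_t\|_{V^{-1}}^2\ge1$, where the sum is over the epoch's rounds.

If $\mathcal C$ is empty, play arbitrarily during that epoch. Under Gaussian noise, one may round $\hat A$ to a fine grid and increase $\beta$ by one, so that only countably many local problems arise.

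**Theorem 1.** *Run Local-UCB with $M=M(\mathcal C,w)+1$ and any local policy meeting this bound. In every game $A\in\mathcal A$ and against every adversary, its regret is*
$$O\big(d^2R_T(A)\log^2T\big).$$
*It is also $O(d\sqrt T\log T)$.*

The proof rests on the following bound, which holds for any choice in Step 3. We read $1/0$ as $\infty$.

**Lemma 2.** *Condition on the history at the start of an epoch with $A\in\mathcal C$. Let $s=\max_{B\in\mathcal C}f(B)-f(A)$, and let $n$ be the number of rounds spent in Step 4. The expected regret of the epoch is at most*
$$\mathbb E\big[2\sqrt{Hn}-sn\big]\le3H\min\{M,1/s\}.$$

**Proof.** Any two games in $\mathcal C$ differ by at most $w$ entrywise, so $U\le A+w$. Each $\|\phi_t\|^2_{V^{-1}}$ is at most one, so the epoch satisfies $\sum_tw^2(x_t,y_t)\le2\beta^2=H-1$.

We have $\operatorname{val}(U)\ge\max_{B\in\mathcal C}f(B)=f(A)+s$. In Step 4, the conditional mean of $U(x_t,y_t)$ is therefore at least $f(A)+s$. By Cauchy–Schwarz, this stage has regret at most
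$$\mathbb E\sum_t\big(w(x_t,y_t)-s\big)\le\mathbb E\big[\sqrt{Hn}-sn\big].$$

Step 5 starts $\Pi$ at most $H$ times. The end of the epoch is a stopping time available to the adversary, so each run has conditional regret at most $M$. If Step 5 is reached, then $n\ge HM^2$, and its cost $HM$ is at most $\sqrt{Hn}$. This proves the first bound.

Finally, $2\sqrt{Hn}-sn\le H/s$ for all $n$, while $n\le2HM^2$ gives $2\sqrt{Hn}\le3HM$. ∎

**Proof of Theorem 1.** By Lemma 7, with probability at least $1-1/T$ we have $A\in\mathcal C$ in all epochs. Epochs with $A\notin\mathcal C$ thus contribute at most $2$.

For positive semidefinite $Z$, we have $\det(I+Z)\ge1+\operatorname{tr}Z$, so every completed epoch at least doubles $\det V$. Since $\det V\le(1+T/d)^d$, the number of epochs is at most
$$K=1+d\log_2(1+T/d).$$

Consider an epoch with $A\in\mathcal C$. Every $R$ with $1\le R<\min\{M(\mathcal C,w),1/s\}$ is unavoidable at $A$. Indeed, every algorithm has regret at least $R$ on some $B\in\mathcal C$ in the local problem. Condition (a) holds because $|B-A|\le w$, and (b) holds because $f(B)\le f(A)+s$.

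Hence $\min\{M,1/s\}\le R_T(A)+1\le2R_T(A)$. By Lemma 2, the total regret is at most $6HK\,R_T(A)+2$. Summing $2\sqrt{Hn}$ over the epochs instead gives $2\sqrt{HKT}+2$. Both claims follow from $H,K=O(d\log T)$. ∎

## 4 The Jensen Coefficient

Theorem 1 leaves both the local policy and the complexity implicit. We now make them explicit.

Suppose that the game is a random matrix $B$ and that the learner has no information about it. An opponent who plays optimally in the mean game holds the learner to $\operatorname{val}(\mathbb EB)$, while the benchmark averages $\mathbb Ef(B)$. Regret thus accrues when Jensen's inequality fails. What matters is the size of this failure relative to the rate at which information arrives.

A *witness of level $\lambda\ge1$ at $A$* is a finitely supported random game $B\in\mathcal A$ such that
$$\operatorname{val}\big(\mathbb EB+\lambda w^2\big)+\frac\lambda T\ \le\ \mathbb Ef(B)\ \le\ f(A)+\frac1\lambda,\tag{1}$$
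where $w$ is the entrywise maximum of $|B-A|$ over the support of $B$. The *Jensen coefficient* $\Lambda_T(A)$ is the supremum of the levels of witnesses, or $1$ if there are none.

We always have $\Lambda_T(A)\le\sqrt T$. Indeed, $B\le\mathbb EB+2w\le\mathbb EB+\lambda w^2+1/\lambda$, so (1) forces $\lambda/T\le1/\lambda$.

### 4.1 Results and Analysis for Envelope-FTRL

Let $\mathcal C$ be a nonempty compact subset of $\{B\in\mathcal A:\|B-\hat A\|_V\le\beta/2\}$. Let $w$ be as in Algorithm 1, and put $W=w^2+1/T$. On $\operatorname{conv}\mathcal C$, define the concave envelope
$$F(\bar B)=\max\{\mathbb Ef(B):\ B\text{ finitely supported in }\mathcal C,\ \mathbb EB=\bar B\}.$$
It is upper semicontinuous, because the graph of $f$ on $\mathcal C$ has a compact convex hull.

Let $\lambda(\mathcal C)$ be the least $\lambda\ge1$ such that
$$F(\bar B)\le\operatorname{val}(\bar B+\lambda W)\qquad\text{for all }\bar B\in\operatorname{conv}\mathcal C.\tag{2}$$
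The choice $\lambda=\sqrt T$ satisfies (2), since $\sqrt T\,W\ge w$.

**Algorithm 2 (Envelope-FTRL).** In round $t$ of the local problem, compute
$$B_t=\operatorname*{argmax}_{B\in\operatorname{conv}\mathcal C}\Big\{tF(B)-\sum_{j<t}B(x_j,y_j)-\frac{\|B-\hat A\|_V^2}{2\beta^2}\Big\},$$
and play a maximin mixed strategy of $B_t+\lambda(\mathcal C)W$.

In words, the policy tracks the plausible game in which its regret has been largest.

**Lemma 3.** *Envelope-FTRL has regret at most $9\lambda(\mathcal C)$ in the local problem $(\mathcal C,w)$.*

**Proof.** Write $\|\cdot\|=\|\cdot\|_V/\beta$ and
$$\Phi_t(B)=tF(B)-\sum_{j\le t}B(x_j,y_j)-\tfrac12\|B-\hat A\|^2.$$
The point $B_t$ maximizes the $1$-strongly concave function $\Phi_{t-1}+F$. Hence, for every $B\in\operatorname{conv}\mathcal C$,
$$\Phi_t(B)\le\max\Phi_{t-1}+F(B_t)-B_t(x_t,y_t)+\Big[(B_t-B)(x_t,y_t)-\tfrac12\|B-B_t\|^2\Big].$$
The bracket is at most $\min\{2,\frac12\beta^2\|\phi_t\|^2_{V^{-1}}\}=\frac12w^2(x_t,y_t)$.

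Sum over $t\le\tau$ and evaluate $\Phi_\tau$ at the true game $B\in\mathcal C$. Using $\Phi_0\le0$ and $f(B)\le F(B)$, we obtain
$$\sum_{t\le\tau}\big(f(B)-B(x_t,y_t)\big)\le\frac18+\frac52+\sum_{t\le\tau}\big(F(B_t)-B_t(x_t,y_t)\big).$$
By (2) and the choice of strategy, each summand on the right has conditional mean at most that of $\lambda(\mathcal C)W(x_t,y_t)$. The claim follows from $\sum_{t\le\tau}W(x_t,y_t)\le6$. ∎

**Theorem 4.** *Local-UCB with Envelope-FTRL and $M=9\lambda(\mathcal C)$ has regret*
$$O\big(d^2\Lambda_T(A)\log^2T\big)$$
*in every game $A\in\mathcal A$ and against every adversary. The version in Theorem 1 satisfies the same bound. Moreover, $R_T(A)=O(d^2\Lambda_T(A)\log T)$.*

**Proof.** Suppose $A\in\mathcal C$, and define $s$ as in Lemma 2. If $1\le\lambda<\min\{\lambda(\mathcal C),1/s\}$, then (2) fails at some $\bar B$. The random game attaining $F(\bar B)$ satisfies $|B-A|\le w$ and $\mathbb Ef(B)\le f(A)+s$, so it is a witness of level $\lambda$. Therefore
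$$\min\{\lambda(\mathcal C),1/s\}\le\Lambda_T(A).\tag{3}$$
By Lemma 3, both versions of Local-UCB use a valid bound $M\le10\lambda(\mathcal C)$. Lemma 2 then bounds their regret by $30HK\Lambda_T(A)+2$.

For the last claim, let $R>\Lambda_T(A)$ be unavoidable at $A$. We modify Local-UCB into an algorithm that knows $A$. It uses $\hat A=A$ and $\beta=2\sqrt{4d+5}$, removes from $\mathcal C$ the games that violate (b), and skips Step 4.

Any $B$ satisfying (a) and (b) stays in $\mathcal C$ until time $\tau$, because $\|B-A\|_V^2\le4d+5$. Since $1/s\ge R>\Lambda_T(A)$, inequality (3) gives $\lambda(\mathcal C)\le\Lambda_T(A)$ in every epoch. There are at most $(2\beta^2+1)K$ runs of Envelope-FTRL, so $R\le9(2\beta^2+1)K\Lambda_T(A)$. ∎

### 4.2 Lower Bound

A witness describes a single round. The learner's posterior could quickly leave the region where (1) holds, so a witness need not by itself produce lasting regret. We show that it can be turned into one that does, by adding a bonus table $S$ that the learner knows. The expected total bonus received is less than half the regret.

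**Theorem 5.** *Consider Nash-value regret with Gaussian noise, and suppose that $A$ has a witness of level $\lambda$. Then there is a table $S\ge0$ with the following property. For every algorithm, which may know $A$ and $S$, there are $B\in\mathcal A$, an adversary and a stopping time $\tau\le T$ such that, when $B+S$ is played:*

- *condition (a) holds;*
- *$\operatorname{val}(B+S)\le\operatorname{val}(A)+3/\lambda$;*
- *the regret is at least*
$$\Omega\Big(\frac{\lambda}{d\log^2T}\Big)+2\,\mathbb E\sum_{t\le\tau}S(x_t,y_t).$$

The table $B+S$ need not lie in $\mathcal A$. The proof, in Appendix B, searches $O(\log\log T)$ bonus levels for one at which Jensen's inequality fails on a whole ball of posteriors. Theorem 1 does not depend on this result and involves no bonus.

## 5 Gap-Dependent Bounds

Suppose that $A$ has a unique equilibrium $(p^*,q^*)$ in mixed strategies, with value $v$. Let $\Delta^{\rm r}$ and $\Delta^{\rm c}$ be the largest numbers in $(0,2]$ such that all mixed strategies satisfy, coordinatewise,
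$$p\ge\Big(1-\frac{v-\min_yA(p,y)}{\Delta^{\rm r}}\Big)p^*,\qquad q\ge\Big(1-\frac{\max_xA(x,q)-v}{\Delta^{\rm c}}\Big)q^*.\tag{4}$$
Thus a gap is the smallest price per unit for cutting a fraction of the weight of an equilibrium action.

Both gaps exist, because a piecewise linear convex function on a simplex grows linearly away from a unique minimizer. For a strict pure equilibrium $(x^*,y^*)$, they equal $\min_{x\ne x^*}(v-A(x,y^*))$ and $\min_{y\ne y^*}(A(x^*,y)-v)$. These are the gaps of Ito et al. (2026).

**Theorem 6.** *If $A$ has a unique equilibrium, then $\Lambda_T(A)\le288/\min\{\Delta^{\rm r},\Delta^{\rm c}\}$ for all $T$. Consequently, Local-UCB has regret*
$$O\Big(d^2\Big(\frac1{\Delta^{\rm r}}+\frac1{\Delta^{\rm c}}\Big)\log^2T\Big).$$

**Proof.** Let $\Delta=\min\{\Delta^{\rm r},\Delta^{\rm c}\}$, and suppose there is a witness of level $\lambda\ge288/\Delta$. Put $\bar B=\mathbb EB$, $G=\bar B+\lambda w^2$ and $m=\operatorname{val}(G)$. Let $q$ be optimal for the adversary in $G$.

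Since $A\le\bar B+w\le G+1/(4\lambda)$ and $m\le v+1/\lambda$, we have $\max_xA(x,q)-v\le\Delta/2$. Thus (4) gives $q^*\le2q$.

Fix $B$ in the support of the witness. We claim that
$$X:=\operatorname{val}(B)-m-(B-\bar B)(p^*,q)\le0.$$
Averaging over $B$ then gives $\mathbb Ef(B)\le m$, which contradicts (1).

Let $p$ be optimal for the learner in $B$, and put $E=B-A$. Define
$$\omega^2=w^2(p+p^*,q),\qquad h^2=\sum_x\frac{(p_x-p_x^*)^2}{p_x+p_x^*},\qquad h'^2=\sum_y\frac{(q_y-q_y^*)^2}{q_y+q_y^*},$$
with $0/0=0$. We also use the four nonnegative slacks
$$a=v-A(p,q^*),\qquad z=B(p,q^*)-\operatorname{val}(B),$$
$$a'=A(p^*,q)-v,\qquad z'=m-G(p^*,q),$$
and we set $\Psi=a+z+a'+z'+\lambda\omega^2$.

We evaluate $X$ in two ways. First, $\operatorname{val}(B)\le B(p,q)$ and $G(p,q)\le m$ give
$$X\le-\lambda w^2(p,q)+(B-\bar B)(p-p^*,q).$$
Second, the definitions of the slacks give
$$X=-(a+z+a'+z')-\lambda w^2(p^*,q)+E(p-p^*,q^*)-E(p^*,q-q^*).$$
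Recall that $|B-\bar B|\le2w$, $|E|\le w$ and $q^*\le2q$. By Cauchy–Schwarz, the three cross terms have absolute values at most $2h\omega$, $\sqrt2h\omega$ and $\sqrt3h'\omega$, respectively. Adding the two expressions yields
$$2X\le-\Psi+4\omega\sqrt{h^2+h'^2}.\tag{5}$$

It remains to bound $h$ and $h'$. A nonnegative random variable has mean absolute deviation at most twice its mean. Apply this to $B(p,\cdot)-\operatorname{val}(B)$ under $q^*$, and to $m-G(\cdot,q)$ under $p^*$. Since $|B-A|\le w$ and $|G-A|\le w+\lambda w^2$, we obtain
$$\sum_yq_y^*\,|A(p,y)-A(p,q^*)|\le2z+2\sqrt2\,\omega,$$
$$\sum_xp_x^*\,|A(x,q)-A(p^*,q)|\le2z'+2\lambda\omega^2+2\omega.$$
Lemma 8 and $h,h'\le\sqrt2$ now give
$$\Delta h^2\le3(a+z)+2\sqrt2\,h\omega,\qquad \Delta h'^2\le3(a'+z'+\lambda\omega^2)+2h'\omega.$$
By AM–GM,
$$\Delta(h^2+h'^2)\le6\Psi+12\omega^2/\Delta\le18\Psi.$$
Since $\omega^2\le\Psi/\lambda$, inequality (5) becomes $2X\le-\Psi+\Psi\sqrt{288/(\lambda\Delta)}\le0$. This proves the claim, and the regret bound follows from Theorem 4. ∎

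We compare our bounds with earlier ones.

- For $2\times2$ games with a strict pure equilibrium, a learner who does not observe the opponent suffers $\Omega(\min\{1/(\Delta^{\rm r}\Delta^{\rm c}),\sqrt T\})$ in the worst case (Ito et al., 2026). With observed actions, Theorem 6 recovers the additive dependence known from self-play.
- For unique mixed equilibria, Theorem 6 matches the $\log^2T$ rate of Zhang (2026). Its constant is explicit and linear in the inverse gaps.
- Ito et al. (2026) separate their two algorithms by the games $\left(\begin{smallmatrix}0&1\\-1&-\epsilon\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}0&\epsilon\\-1&1\end{smallmatrix}\right)$. Each of their bounds grows like $1/\epsilon$ on one of the two. Local-UCB has PSMR $O(\log^2T)$ on both, uniformly in $\epsilon$.

To verify the last point, note that the first game has unit gaps. In the second, take a witness whose level exceeds a large universal constant, and define $m$ and $q$ as in the proof. Then $(A+\lambda w^2/2)(x,q)\le3/(2\lambda)$ for both rows. This implies $q_1\ge1/3$ and $w^2(x,q)=O(1/\lambda)$. Hence $B(2,1)\le-3/4\le B(1,q)$, so $\mathbb Ef(B)\le\bar B(1,q)\le m$, contradicting (1).

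**Remark (tightness).** Let $f(A)=0$ in a normal-form game, and let $T^{-1/2}\le\epsilon\le1/4$. Suppose that some column has all entries at most $\epsilon$ and two entries at least $-\epsilon$. Then $R_T(A)=\Omega(1/\epsilon)$.

To see this, set all other columns to $1$, and set the two entries to $\epsilon$ and $2\epsilon$ in either order. The adversary plays this column for $\lfloor1/(2\epsilon^2)\rfloor$ rounds. Condition (a) holds and $f(B)=2\epsilon$, so the standard two-point bandit bound applies (Lattimore and Szepesvári, 2020, Chapter 15).

Applying this to each column of $\left(\begin{smallmatrix}0&\Delta^{\rm c}\\-\Delta^{\rm r}&\Delta^{\rm c}\end{smallmatrix}\right)$ gives $R_T=\Omega(\min\{1/\Delta^{\rm r}+1/\Delta^{\rm c},\sqrt T\})$. Thus neither term of Theorem 6 can be removed.

**Remark (exact ties).** The same argument gives $R_T(A)=\Omega(\sqrt T)$ for a bandit with two optimal arms of mean zero. At such games, the fixed-game bounds of Ito et al. (2026) and Zhang (2026) are smaller than ours. Those bounds cannot hold uniformly over indistinguishable games, and we do not claim them for Local-UCB.

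## 6 Conclusion and Future Research

One algorithm attains the local minimax regret of every bilinear game, up to dimension and logarithmic factors. This regret is controlled by the failure of Jensen's inequality for the value function. When the equilibrium is unique, it is controlled by the sum of two inverse gaps.

Three questions remain open. The first is whether the guarantees can be achieved in polynomial time. The second is whether the bonus in Theorem 5 can be removed, which would make $R_T$ and $\Lambda_T$ equivalent up to the same kind of factors. The third is the optimal dependence on $d$ and $\log T$.

## Appendix A. Technical Lemmas

**Lemma 7 (Abbasi-Yadkori et al., 2011, Theorem 2).** *Suppose that $r_t-\langle A,\phi_t\rangle$ is conditionally centered and $1$-subgaussian, $\|\phi_t\|_2\le1$, and $\|A\|_F\le\sqrt d$. With probability at least $1-1/T$, the ridge estimates of Algorithm 1 satisfy*
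$$\|\hat A-A\|_V\le\sqrt d+\sqrt{2\log T+d\log(1+T/d)}$$
*simultaneously at all times up to $T$.*

**Lemma 8.** *Let $A$ have a unique equilibrium, and let $\Delta=\min\{\Delta^{\rm r},\Delta^{\rm c}\}$. For a mixed strategy $p$, put*
$$h^2=\sum_x\frac{(p_x-p_x^*)^2}{p_x+p_x^*},\qquad g=\sum_yq_y^*|A(p,y)-A(p,q^*)|,\qquad a=v-A(p,q^*).$$
*Then $\Delta h^2\le hg+2a$. The symmetric statement holds for the adversary.*

**Proof.** Let $I$ and $J$ be the supports of $p^*$ and $q^*$. Every matrix game has a strictly complementary equilibrium (Goldman and Tucker, 1956). By uniqueness, $A(x,q^*)<v$ for $x\notin I$, and $A(p^*,y)>v$ for $y\notin J$.

Let $\delta$ and $\gamma$ each sum to zero and be nonnegative outside $I$ and $J$, respectively. Apply (4) to $p^*+t\delta$ and $q^*+t\gamma$ for small $t>0$. For $x\in I$ and $y\in J$, this gives
$$-\frac{\delta_x}{p_x^*}\le\frac1\Delta\max_{y'\in J}\big(-A(\delta,y')\big),\qquad-\frac{\gamma_y}{q_y^*}\le\frac1\Delta\max_{x'\in I}A(x',\gamma).\tag{6}$$

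The map $\delta\mapsto A(\delta,\cdot)$ sends zero-sum vectors on $I$ to functions on $J$ with $q^*$-mean zero. It is injective by (6), so $|I|\le|J|$. By symmetry $|I|=|J|$, and both this map and its column counterpart are bijective.

Hence, for $x\in I$ and $y\in J$, there are zero-sum vectors $\delta^y$ on $I$ and $\gamma^x$ on $J$ with
$$A(\delta^y,y')=\mathbf 1[y'=y]-q_y^*\quad(y'\in J),\qquad A(x',\gamma^x)=\mathbf 1[x'=x]-p_x^*\quad(x'\in I).$$
Evaluating $A(\delta^y,\gamma^x)$ in two ways shows that $\delta^y_x=\gamma^x_y$. Applying (6) to $\delta^y$ and to $-\gamma^x$ bounds this number from both sides:
$$|\delta^y_x|\le p_x^*q_y^*/\Delta.$$

Now put
$$\delta=\sum_{y\in J}\big(A(p,y)-A(p,q^*)\big)\delta^y,\qquad \rho=p-p^*-\delta.$$
Then $|\delta_x|\le p_x^*g/\Delta$. The vector $\rho$ sums to zero, is nonnegative outside $I$, and satisfies $A(\rho,y)=-a$ for all $y\in J$. By (6), $\rho\ge-(a/\Delta)p^*$, so $\|\rho\|_1\le2a/\Delta$. Therefore
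$$h^2=\sum_x(\delta_x+\rho_x)\frac{p_x-p_x^*}{p_x+p_x^*}\le h\Big(\sum_{x\in I}\frac{\delta_x^2}{p_x^*}\Big)^{1/2}+\|\rho\|_1\le\frac{hg+2a}\Delta.$$
This proves the lemma. ∎

## Appendix B. Proof of Theorem 5

Fix the witness and its table $w\le2$, and put $W=w^2+1/T$. By Carathéodory's theorem, we may assume that the witness takes $n\le d+2$ values $B_1,\dots,B_n$, with probabilities $\bar\mu_i>0$.

For a distribution $\mu$ on $\{1,\dots,n\}$, define
$$B_\mu=\sum_i\mu_iB_i,\qquad\ell(\mu)=\sum_i\mu_i\operatorname{val}(B_i).$$
We measure distances in the norm $\|\xi\|=\max_i|\xi_i|/\bar\mu_i$, which dominates $\|\xi\|_1$. Then
$$|B_\mu-B_\nu|\le\min\{\|\mu-\nu\|,2\}\,w,\qquad|\ell(\mu)-\ell(\nu)|\le\|\mu-\nu\|.\tag{7}$$
The first inequality in (1) reads $\operatorname{val}(B_{\bar\mu}+\lambda W)\le\ell(\bar\mu)$.

**Choosing the bonus and the prior.** Let $\rho_k=2^{-2^k}$, and let $N$ be the least index with $\rho_N<1/(4T)$. For $0\le k\le N$, put
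$$\sigma_k=4^{k-N-1}\lambda,\qquad\mathcal P_k=\{\mu:\operatorname{val}(B_\mu+\sigma_kW)\ge\ell(\mu)\}.$$
These sets are compact, and $\mathcal P_0$ contains all point masses. Also, $\sigma_0\ge\lambda/(16\log_2^2(4T))$.

Set $b_1=1/2$ and $b_{k+1}=b_k-\rho_k$; all these numbers are positive. Call a level $k\ge1$ *dense* if every $\mu$ with $\|\mu-\bar\mu\|\le b_k$ lies within distance $\rho_k$ of $\mathcal P_k$.

Level $N$ is not dense. Indeed, if $\|\mu-\bar\mu\|\le\rho_N$, then (7) and $(\lambda-\sigma_N)W\ge3/(4T)$ give
$$\operatorname{val}(B_\mu+\sigma_NW)\le\ell(\mu)+3\rho_N-\frac3{4T}<\ell(\mu).$$

Let $k$ be the first level that is not dense. Choose $\mu^0$ with $\|\mu^0-\bar\mu\|\le b_k$ whose distance from $\mathcal P_k$ exceeds $\rho_k$. We write $\mu^0$ as the mean of a finitely supported distribution $\pi$ on $\mathcal P_{k-1}$.

If $k=1$, we use the point masses. If $k>1$, we can use points within distance $2\rho_{k-1}$ of $\mu^0$. Otherwise, separation gives a linear functional $\varphi$ of norm one on zero-sum vectors, with $\varphi(\nu-\mu^0)<0$ at all such points $\nu\in\mathcal P_{k-1}$. Take a zero-sum unit vector $\xi$ with $\varphi(\xi)=1$. Since level $k-1$ is dense, some $\nu\in\mathcal P_{k-1}$ lies within $\rho_{k-1}$ of $\mu^0+\rho_{k-1}\xi$. Then $\|\nu-\mu^0\|\le2\rho_{k-1}$ and $\varphi(\nu-\mu^0)\ge0$, a contradiction.

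Set $\sigma=\sigma_{k-1}$ and $S=\sigma W$. Draw $\nu\sim\pi$, and let the game be $B_\nu+S$.

**The adversary.** Fix an algorithm, and let $\mu^t$ be the posterior mean of $\nu$ after $t$ rounds. In round $t+1$, the adversary plays an optimal mixed strategy of the table $B_{\mu^t}+4S$. It stops at the first time $\tau$ at which
$$\|\mu^\tau-\mu^0\|>\rho_k\qquad\text{or}\qquad L:=\sum_{t\le\tau}W(x_t,y_t)\ge1.$$
Since $W\ge1/T$, we have $\tau\le T$. Condition (a) holds because $|B_\nu-A|\le w$.

For the value condition, note that
$$B_\nu+S\le B_{\bar\mu}+2w+\tfrac14\lambda W\le B_{\bar\mu}+\lambda W+\frac4{3\lambda}.$$
By (1), this gives $\operatorname{val}(B_\nu+S)\le\operatorname{val}(A)+3/\lambda$.

Before stopping, $\mu^t\notin\mathcal P_k$. The adversary's strategy $q$ therefore satisfies $(B_{\mu^t}+4S)(x,q)<\ell(\mu^t)$ for all $x$. On the other hand, $\pi$ is supported on $\mathcal P_{k-1}$, so the posterior mean of $\operatorname{val}(B_\nu+S)$ is at least $\ell(\mu^t)$.

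Given the history, the actions are independent of $\nu$. Each round therefore has conditional regret at least three times its conditional bonus. Averaged over $\nu$,
$$\text{regret}-2\,\mathbb E\sum_{t\le\tau}S(x_t,y_t)\ge\sigma\,\mathbb EL.\tag{8}$$

**The posterior moves slowly.** It remains to show that $\mathbb EL=\Omega(1/n)$. Condition on the history and the actions in a round $t\le\tau$. By (7), the possible reward means differ by at most $\delta=4\rho_{k-1}w(x_t,y_t)\le4$.

The posterior weight of $\nu$ is multiplied by $\psi_\nu(r_t)/\bar\psi(r_t)$, where $\psi_\nu$ is its Gaussian reward density and $\bar\psi$ is the posterior mixture. By convexity of $u\mapsto1/u$,
$$\int\Big(\frac{\psi_\nu}{\bar\psi}-1\Big)^2\bar\psi\le\max_{\nu'}\int\frac{\psi_\nu^2}{\psi_{\nu'}}-1\le e^{\delta^2}-1=O\big(\rho_{k-1}^2w^2(x_t,y_t)\big).$$

Before stopping, the posterior mean of $|\nu_i-\mu_i^0|/\bar\mu_i$ is at most $8\rho_{k-1}$. For $k>1$, this follows from the support of $\pi$. For $k=1$, the mean is at most $(\mu_i^{t-1}+\mu_i^0)/\bar\mu_i\le4$.

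By Minkowski's inequality, the increment of the martingale $(\mu_i^t-\mu_i^0)/\bar\mu_i$ thus has conditional second moment $O(\rho_{k-1}^4w^2(x_t,y_t))$. Since $\rho_{k-1}^4=\rho_k^2$, Chebyshev's inequality and a union bound over $i$ give
$$\Pr\big(\|\mu^\tau-\mu^0\|>\rho_k\big)=O(n\,\mathbb EL).$$
Markov's inequality gives $\Pr(L\ge1)\le\mathbb EL$. One of these two events always occurs, so $\mathbb EL=\Omega(1/n)$.

The right side of (8) is therefore $\Omega(\lambda/(d\log^2T))$. Some $\nu$ in the support of $\pi$ attains at least this average, and taking $B=B_\nu$ completes the proof. ∎
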